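\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\npi}{\boldsymbol{\pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lb}{\overline{L}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\high}{\mathrm{high}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{prop}{Property}
\newtheorem{rem}{Remark}

\title{\textit{Indetermination} of many margins and the minimal average likelihood}
\author{Claude}
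\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{indetermination} coupling is the joint density with prescribed margins whose average likelihood is smallest. Its additive formula requires margins close to uniform. This paper treats any number of margins without that requirement. Under a moment condition, the minimum is of order $\sqrt{1+V}\,e^{-H}$, where $H$ is the sum of the entropies of the margins and $V$ is the sum of the variances of their log-likelihoods. As $V\to\infty$ it is equivalent to $2e^{-2}\sqrt{2\npi V}\,e^{-H}$ in the non-lattice case, and an explicit periodic factor replaces $2e^{-2}$ in the lattice case. The optimal coupling then approaches the positive part of an affine function of the logarithms of the margins. For equal margins the moment condition only asks that the minimum be finite. The value is also obtained for every R\'enyi order above one. As an application, a single observation separates indetermination from independence, and the best Bahadur slope for rejecting independence is computed.
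\end{abstract}

\section{Introduction}

The average likelihood of a density $\pi$ is the mean value $\int\pi^2$ that it takes at a point drawn under $\pi$ itself. For a discrete law, the corresponding sum is the probability that two independent draws match. When only the margins of a random vector are prescribed, one can look for the joint law that makes such matches as rare as possible, or equivalently that has the largest R\'enyi entropy of order $2$. This law is called \textit{indetermination}, after Marcotorchino~\cite{Mar84}.

Bertrand, Broniatowski and Marcotorchino~\cite{BBM} solved the problem for two densities $f,g$ on $[0,1]$ with $\min f+\min g\ge1$. Their Theorem~1 states that the minimizer is $\pi^+(x,y)=f(x)+g(y)-1$, and that $\int\pi^+\pi_0$ equals the minimum for every coupling $\pi_0$. The same computation works for $d$ margins $f_1,\dots,f_d$ and gives
\begin{equation}\label{eq:additive}
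\pi^+(x)=\sum_{i=1}^d f_i(x_i)-(d-1),\qquad\text{provided that}\qquad \sum_{i=1}^d(1-\essinf f_i)\le1 .
\end{equation}
This hypothesis becomes more severe with each new margin. It fails for $d$ copies of any non-uniform density as soon as $d$ is large.

Without it, the solutions we know of concern two margins. For finite tables, Calvillo and Romero~\cite{CR} gave a row-by-row algorithm, and Bertrand~\cite{Ber26} gave a construction with explicit Lagrange multipliers. The latter paper lists the case of more than two margins among its open questions. For densities, quadratically regularized transport~\cite{LMM,Nutz} shows that the optimum is the positive part of a sum of two potentials, which solve a nonlinear system. Guasoni, Mayerhofer and Zhao~\cite{GMZ} allow any number of margins but minimize over signed functions, which at order $2$ leads back to the additive formula. Closest to our asymptotic setting, Bunte and Lapidoth~\cite{BL} constrain the margins of a stationary process through a support and an expected cost. They show that the best R\'enyi entropy rate of order larger than $1$ is the best Shannon entropy rate. In our problem this corresponds to the exponential growth rate of the minimum.

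In this paper we determine the minimum itself, for margins that are prescribed exactly and need not be equal. Let $H$ be the sum of their Shannon entropies and $V$ the sum of the variances of the $\log f_i(X_i)$, where $X_i$ has density $f_i$. Under a moment condition, Theorem~\ref{th:order} shows that the minimum is $\sqrt{1+V}e^{-H}$ up to a factor that does not depend on $d$. When $V\to\infty$, Theorems~\ref{th:main} and~\ref{th:shape} give the exact constant and the minimizer. In the non-lattice case they read
\begin{equation}\label{eq:intro}
\min_\pi\int\pi^2\sim\frac{2\sqrt{2\npi V}}{e^{H+2}},\qquad
\pi^+(x)\approx\frac{\sqrt{2\npi V}}{e^{H+2}}\Big(\sum_{i=1}^d\log f_i(x_i)+H+2\Big)_+ ,
\end{equation}
where the approximation holds in total variation and the bold $\npi$ is the number $3.14\ldots$ The sum of the margins in~\eqref{eq:additive} is thus replaced by the sum of their logarithms. For equal margins the results cover every density for which the minimum is finite. They also give the limit law of the log-likelihood under indetermination, from which we derive a test.

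The lower bound uses only one linear consequence of the margin constraints. It combines the H\"older argument familiar for R\'enyi maximizers under one moment constraint (see~\cite{JV}) with a local limit theorem, in the manner of Bahadur and Ranga Rao~\cite{BR}. The main work is to show that all the other constraints can be met exactly at no asymptotic cost. We multiply a candidate density by one factor per coordinate, as in entropy projections~\cite{Csi75}. A fixed point argument produces these factors, and a Fourier estimate shows that their product is close to $1$ although their number is unbounded.

Section~\ref{sec:coupling} sets up the problem and states the construction, which is proved in Appendix~\ref{sec:appendix}. Section~\ref{sec:likelihood} derives the minimal average likelihood and the shape of the minimizer, and subsection~\ref{ssec:test} turns to the test.

\section{Indetermination of $d$ margins}\label{sec:coupling}

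\subsection{Coupling problem}

Let $f_1,\dots,f_d$ be probability densities on $[0,1]$; contingency tables correspond to step functions. We write $\Omega$ for the set of densities on $[0,1]^d$ with these margins, $\pi^\times=\prod_if_i(x_i)$ for the independence coupling, and $\Lb(\pi,\pi')=\int\pi\pi'$ for the average likelihood. Other exponents need no additional argument, so we fix an order $r>1$ and put $\eps=r-1$.

\begin{problem}[Minimal average likelihood of order $r$]\label{pb}
Evaluate
\[
L^*_r=\inf_{\pi\in\Omega}\int\pi^r .
\]
\end{problem}

Jensen's inequality gives $\int f_i^r\le L_r^*\le\int(\pi^\times)^r$ for each $i$. Hence $L_r^*$ is finite exactly when every $f_i$ belongs to $\mathbb L^r$, which we assume from now on. For $r=2$, the set $\Omega\cap\mathbb L^2$ is nonempty, closed and convex, so it has a unique element of least norm.

\begin{mydef}[Indetermination coupling]
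The indetermination coupling $\pi^+$ of $f_1,\dots,f_d$ is the minimizer in Problem~\ref{pb} for $r=2$.
\end{mydef}

An additive function has the same scalar product with all couplings, so an additive element of $\Omega$ is the minimizer. This gives~\eqref{eq:additive}, and the definition agrees with that of~\cite{BBM}.

\subsection{Log-likelihood of the margins}

Unless stated otherwise, $\PP$ and $\E$ refer to $(X_1,\dots,X_d)\sim\pi^\times$. We set
\[
h_i=-\int f_i\log f_i,\qquad \xi_i=\log f_i(X_i)+h_i,\qquad Z=\sum_i\xi_i,
\]
\[
H=\sum_ih_i,\qquad V=\sum_i\E\xi_i^2,\qquad \Lambda=\sqrt{2\npi V}\,e^{-H}.
\]
Every coupling vanishes outside $\{\pi^\times>0\}$, and all integrals below are restricted to this set. There we view $Z$ as a function of $x$, so that $\pi^\times=e^{Z-H}$. For $\pi\in\Omega$ and a measurable $F\ge0$,
\begin{equation}\label{eq:basic}
\int\pi Z\diff x=0,\qquad\int F(Z)\diff x=e^H\,\E\big[F(Z)e^{-Z}\big].
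\end{equation}

\begin{mydef}[Regular margins]
The family $(f_i)$ is $K$-regular if
\begin{equation}\label{eq:regular}
\sum_{i=1}^d\E\big[\xi_i^4+e^{\eps\xi_i}\mathbf 1_{\xi_i>1}\big]\le K(1+V).
\end{equation}
\end{mydef}

\begin{rem}[Two sufficient conditions]\label{rem:sufficient}
In each of the following cases, \eqref{eq:regular} holds with $K$ depending only on $r$ and $B$.
\begin{itemize}
\item $1/B\le f_i\le B$ on $\{f_i>0\}$ for all $i$. The $\xi_i$ are then bounded, so the $i$-th term is $O(\E\xi_i^2)$.
\item $\|f_i\|_r\le B$ for all $i$, and $V\ge d/B$. Then $\E f_i(X_i)^{-1}\le1$ and $\E f_i(X_i)^\eps\le B^r$, so $h_i$ and the $i$-th term are bounded.
\end{itemize}
\end{rem}

Limits are taken along a sequence of $K$-regular families, with $r$ and $K$ fixed and $V\to\infty$. Both $d$ and the margins may change along the sequence. Put $D(s)=\sum_i(1-|\E e^{is\xi_i}|^2)$.

\begin{mydef}[Lattice and non-lattice margins]
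The sequence is \emph{non-lattice} if $\liminf D(s)/V>0$ for every $s\neq0$. In this case $\tau$ denotes Lebesgue measure on $\R$.

It is \emph{lattice of span $\lambda>0$} if each $\xi_i$ takes its values in a coset of $\lambda\Z$ and $\liminf D(s)/V>0$ for $0<|s|\le\npi/\lambda$. In this case $\tau$ denotes $\lambda$ times the counting measure on the coset that carries $Z$.
\end{mydef}

\begin{rem}[Equal or repeated margins]\label{rem:equal}
Suppose that the margins repeat a fixed finite list of densities of $\mathbb L^r$, and let $d\to\infty$. If all of them are constant on their supports, then $\pi^\times$ is uniform on the largest admissible set and is optimal. Otherwise the second case of Remark~\ref{rem:sufficient} applies. The $s$ with $|\E e^{is\xi_i}|=1$ for the whole list then form a proper closed subgroup of $\R$, so the sequence is either non-lattice or lattice.
\end{rem}

The following function will describe the law of $Z$ under an optimal coupling.

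\begin{mydef}[Optimal profile]\label{def:profile}
Let $b>0$ solve $\int z\,(z+b)_+^{1/\eps}e^{-z}\diff\tau(z)=0$, and set
\[
N=\int(z+b)_+^{1/\eps}e^{-z}\diff\tau(z),\qquad w(z)=\frac1N(z+b)_+^{1/\eps}e^{-z}.
\]
\end{mydef}

The integral $\int z(1+z/b)_+^{1/\eps}e^{-z}\diff\tau$ decreases continuously and strictly from $+\infty$ to $-\infty$ as $b$ runs over $(0,\infty)$, so $b$ exists and is unique. Thus $w$ is a centered probability density with respect to $\tau$, and
\begin{equation}\label{eq:profile}
\int(z+b)_+^{r/\eps}e^{-z}\diff\tau=bN,\qquad\int w^re^{\eps z}\diff\tau=bN^{-\eps}.
\end{equation}
In the non-lattice case, $b=r/(r-1)$ and $N=e^b\,\Gamma(b)$. In the lattice case, $b$ and $N$ are positive continuous functions of the position of the coset in the circle $\R/\lambda\Z$. To prove a limit statement we may pass to a subsequence along which this position converges. We then write $\tau_\infty$ for the limiting measure; in the non-lattice case $\tau_\infty=\tau$.

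\subsection{Local estimates}

Parts (a) and (b) of the next lemma are versions of the classical concentration and local limit theorems~\cite{Pet,Sto}. The bound on sublevel sets in the proof follows an idea of Hal\'asz~\cite{Hal}. Part (c) controls the effect of a weight $\theta(S)$ on all the margins together.

\begin{lemma}[Local estimates]\label{lem:local}
Consider a sequence of finite families $(Y_i)$ of independent real variables, and numbers $V\to\infty$. Put $S=\sum_iY_i$, $W=\Var S$, $\varphi_i(s)=\E e^{isY_i}$ and $D_Y=\sum_i(1-|\varphi_i|^2)$. Suppose that, for positive constants $C_0,c_0,T_0$,
\begin{equation}\label{eq:hyploc}
\sum_i\E\big(Y_i^2+|Y_i|^3\big)\le C_0V,\qquad D_Y(s)\ge c_0Vs^2\quad\text{for }|s|\le T_0 .
\end{equation}
Suppose also that $D_Y(s)\ge cVs^2$ on $[-T,T]$ for some $c>0$, in one of two situations:
\begin{itemize}
\item[(A)] $T\ge T_0$ is fixed. We then let $\tau$ be Lebesgue measure and $\rho=\|\theta''\|_1/T$.
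\item[(B)] $T=\npi/\lambda$ and each $Y_i$ lies in a coset of $\lambda\Z$. We then let $\tau$ be $\lambda$ times the counting measure on the coset of $S$, and $\rho=0$.
\end{itemize}
The following estimates are uniform over $\theta$ in a bounded set of $C^2$ functions supported in a fixed segment. The constants in $O(\cdot)$ depend only on $C_0,c_0,T_0$.
\begin{itemize}
\item[(a)] $\sup_z\PP(z\le S\le z+1)=O(V^{-1/2})$.
\item[(b)] $\sqrt{2\npi W}\,\E\theta(S)=e^{-(\E S)^2/(2W)}\int\theta\diff\tau+O(\rho)+o(1)$.
\item[(c)] Suppose $|Y_i|\le2M$ with $M=o(\sqrt V)$, and let $g_i(y)=\sqrt V\,\E\theta(y+S-Y_i)$. Then
\[
\max_i\|g_i(Y_i)-\E g_i(Y_i)\|_\infty+\min_{\beta\in\R}\Big(\sum_i\Var\big(g_i(Y_i)-\beta Y_i\big)\Big)^{1/2}\le O(\rho)+o(1).
\]
\end{itemize}
If (B) holds, or if (A) holds for every $T$, the terms $O(\rho)$ can be dropped. Part (b) then extends to equicontinuous families of functions bounded by a fixed multiple of $e^{-|z|/2}$.
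\end{lemma}

\begin{proof}
Since $D_Y(s)\le Ws^2$, we have $c_0V\le W\le C_0V$. Moreover $\prod_j|\varphi_j|\le e^{-D_Y/2}$ and $\prod_{j\ne i}|\varphi_j|\le e^{(1-D_Y)/2}$.

Let $Y_i'$ be an independent copy of $Y_i$. Then $D_Y(s)=\frac12\sum_i\E|1-e^{is(Y_i-Y_i')}|^2$, so
\[
D_Y(s-s')^{1/2}\le D_Y(s)^{1/2}+D_Y(s')^{1/2}.
\]
If $I$ is an interval of length $T_0$, the set $\{s\in I:D_Y(s)\le y\}$ therefore has diameter at most $2\sqrt{y/(c_0V)}$. Integrating over $y$ gives
\begin{equation}\label{eq:interval}
\int_Ie^{-D_Y(s)/4}\diff s=O(V^{-1/2}).
\end{equation}
Part (a) follows by applying Fourier inversion to a smooth, compactly supported majorant of $\mathbf 1_{[0,1]}$ and summing~\eqref{eq:interval} over intervals.

Put $\hat\theta(s)=\int\theta(z)e^{-isz}\diff\tau(z)$ and $\theta^{\low}(z)=\frac1{2\npi}\int_{-T}^T\hat\theta(s)e^{isz}\diff s$. In situation (B) we have $\theta(S)=\theta^{\low}(S)$, and we set $\theta^{\high}=0$. In situation (A), $\theta^{\high}=\theta-\theta^{\low}$ is the same integral over $|s|>T$. In that case $|\hat\theta(s)|\le\|\theta''\|_1/s^2$ and~\eqref{eq:interval} yield
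\begin{equation}\label{eq:high}
\sqrt V\int_{|s|>T}|\hat\theta(s)|\,e^{-D_Y(s)/4}\diff s=O(\rho).
\end{equation}

For (b), the contribution of $\theta^{\high}$ is $O(\rho)$ by~\eqref{eq:high}. In $\E\theta^{\low}(S)$ we substitute $s=\sigma/\sqrt W$. Lyapunov's theorem gives $\E e^{i\sigma(S-\E S)/\sqrt W}\to e^{-\sigma^2/2}$, with Gaussian domination because $D_Y\ge cVs^2$. Also $\hat\theta(\sigma/\sqrt W)-\int\theta\diff\tau\to0$. Dominated convergence gives (b).

For (c), define $g_i^{\low}$ and $g_i^{\high}$ from $\theta^{\low}$ and $\theta^{\high}$. By~\eqref{eq:high}, $\sup|g_i^{\high}|=O(\rho)$. By Minkowski's inequality, in situation (A),
\[
\Big(\sum_i\Var g_i^{\high}(Y_i)\Big)^{1/2}\le\frac{\sqrt V}{2\npi}\int_{|s|>T}|\hat\theta|\Big(\sum_i(1-|\varphi_i|^2)\prod_{j\neq i}|\varphi_j|^2\Big)^{1/2}\diff s .
\]
The inner sum is at most $D_Ye^{1-D_Y}$, so this is $O(\rho)$ as well.

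The $k$-th derivative of $g_i^{\low}$, for $k=1,2$, is bounded by a constant times $\sqrt V\int|s|^ke^{-cVs^2/2}\diff s$, hence by $C V^{-k/2}$. So $g_i^{\low}$ oscillates by at most $4CM/\sqrt V=o(1)$ on $[-2M,2M]$. The number
\[
\beta=\E(g_i^{\low})'(Y_i)=\sqrt V\,\E(\theta^{\low})'(S)
\]
does not depend on $i$, and $|(g_i^{\low})'-\beta|\le4CM/V$ on $[-2M,2M]$. Consequently
\[
\sum_i\Var\big(g_i^{\low}(Y_i)-\beta Y_i\big)\le(4CM/V)^2\,W=o(1),
\]
which proves (c).

If (A) holds for every $T$, we let $T\to\infty$ after $V\to\infty$. For the extension of (b), approximate the functions within $\eta e^{-|z|/4}$ by finitely many $C^2$ functions with compact support. By (a), both sides change by $O(\eta)$.
\end{proof}

\begin{lemma}[Application to the margins]\label{lem:margins}
Along a sequence of $K$-regular families with $V\to\infty$, the $\xi_i$ satisfy~\eqref{eq:hyploc} with constants depending only on $K$. In particular (A) holds with $T=T_0$. In the non-lattice case (A) holds for every $T$, and in the lattice case (B) holds. In both cases,
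\begin{equation}\label{eq:llt}
\Lambda\int F(Z)\diff x=\int F(z)e^{-z}\diff\tau(z)+o(1),
\end{equation}
uniformly when the functions $F(z)e^{-z}$ are equicontinuous and bounded by a fixed multiple of $e^{-|z|/2}$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz and~\eqref{eq:regular}, $\sum_i\E|\xi_i|^3=O(V)$. The inequality $1-\cos y\ge y^2/2-|y|^3/6$ then gives $D(s)\ge Vs^2-O(V|s|^3)$, hence~\eqref{eq:hyploc}. Since $|D'(s)|\le2|s|V$, the functions $D/V$ are equicontinuous on compact sets. A positive lower limit at each point of a compact set is therefore uniform on that set, which gives (A) or (B). Finally, \eqref{eq:llt} is Lemma~\ref{lem:local}(b) combined with~\eqref{eq:basic}.
\end{proof}

\subsection{Constructive method for exact margins}

To give $Z$ a law close to a centered profile $\theta$, it is natural to normalize $\theta(Z)\pi^\times$. This density is not a coupling: each of its $d$ margins is slightly wrong. The next property says that all the errors can be removed together.

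\begin{prop}[Couplings with a prescribed profile]\label{prop:construction}
Consider a sequence of $K$-regular families with $V\to\infty$.
\begin{itemize}
\item[(i)] There are couplings $\pi\in\Omega$ with $\int\pi^r=O(\Lambda^\eps)$.
\item[(ii)] Suppose that the sequence is non-lattice or lattice, and that $\tau$ converges to $\tau_\infty$. Let $\theta\ge0$ be a $C^2$ function with compact support such that
\[
\int\theta\diff\tau_\infty=1,\qquad\int z\theta\diff\tau_\infty=0,\qquad\int z^2\theta\diff\tau_\infty>0 .
\]
Then there are couplings $\pi\in\Omega$ with
\[
\int\pi^r\le\Lambda^\eps\Big(\int\theta^re^{\eps z}\diff\tau_\infty+o(1)\Big).
\]
\end{itemize}
\end{prop}

\begin{proof}
See Appendix~\ref{sec:appendix}.
\end{proof}

\section{Indetermination and average likelihood}\label{sec:likelihood}

\subsection{Value of the minimum}

We start with a lower bound that needs no regularity. For $a>0$ and $\pi\in\Omega$, the first identity of~\eqref{eq:basic} gives $a=\int\pi(Z+a)\le\int\pi(Z+a)_+$. By H\"older's inequality,
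\begin{equation}\label{eq:holder}
L_r^*\ge a^r\Big(\int(Z+a)_+^{r/\eps}\diff x\Big)^{-\eps}.
\end{equation}

\begin{theorem}[Order of the minimum for every $d$]\label{th:order}
For all $r>1$ and $K>0$ there is a constant $C$ such that every $K$-regular family, with any number of margins, satisfies
\[
C^{-1}\big(\sqrt{1+V}\,e^{-H}\big)^{r-1}\le L_r^*\le C\big(\sqrt{1+V}\,e^{-H}\big)^{r-1}.
\]
\end{theorem}

\begin{proof}
Otherwise the ratio of $L_r^*$ to $(\sqrt{1+V}e^{-H})^\eps$ tends to $0$ or to $\infty$ along some sequence of $K$-regular families. We may suppose that $V$ is bounded or that $V\to\infty$. Put $F(z)=(z+1)_+^{r/\eps}e^{-z}$. By~\eqref{eq:basic} and~\eqref{eq:holder},
\[
L_r^*\ge e^{-\eps H}\big(\E F(Z)\big)^{-\eps}.
\]

If $V$ is bounded, the lower bound holds because $F$ is bounded. For the upper bound we use $e^{\eps y}\le1+\eps y+C_ry^2+e^{\eps y}\mathbf 1_{y>1}$, which gives
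\[
\int(\pi^\times)^r=e^{-\eps H}\prod_i\E e^{\eps\xi_i}\le e^{-\eps H}e^{C_rV+K(1+V)}.
\]
If $V\to\infty$, Lemma~\ref{lem:local}(a) gives $\E F(Z)=O(V^{-1/2})$, and Property~\ref{prop:construction}(i) gives the upper bound. Both cases contradict the choice of the sequence.
\end{proof}

\begin{rem}[Role of regularity]
Some hypothesis is needed. Let $f_2,\dots,f_d$ be uniform, and let $f_1$ equal $n$ on a set of probability $1/\log^2n$ and be constant elsewhere. As $n\to\infty$, $H$ and $V$ stay bounded, whereas $L_2^*\ge n/\log^2n$.
\end{rem}

We now come to the main result.

\begin{theorem}[Equivalent of the minimum]\label{th:main}
Along a non-lattice or lattice sequence of $K$-regular families with $V\to\infty$,
\[
L_r^*=(1+o(1))\;b\,\Big(\frac{\sqrt{2\npi V}\,e^{-H}}{N}\Big)^{r-1},
\]
with $b$ and $N$ as in Definition~\ref{def:profile}. In particular, for $r=2$ in the non-lattice case,
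\[
\min_{\pi\in\Omega}\Lb(\pi,\pi)=(1+o(1))\;2e^{-2}\sqrt{2\npi V}\,e^{-H}.
\]
\end{theorem}

\begin{proof}
Take $a=b$ in~\eqref{eq:holder}. By~\eqref{eq:llt} and~\eqref{eq:profile}, the integral equals $(bN+o(1))/\Lambda$. Hence $L_r^*\ge(1+o(1))\,bN^{-\eps}\Lambda^\eps$.

For the upper bound, pass to a subsequence along which $\tau$ converges, and let $w,b,N$ be attached to $\tau_\infty$. Multiply $w$ by smooth, compactly supported cutoffs that increase to $1$ on $(-b,\infty)$. The mass of the products tends to $1$ and their mean tends to $0$. We make the mean exactly zero by adding a vanishing multiple of one of two fixed nonnegative smooth bumps, one with positive mean and one with negative mean, and we then normalize. The resulting functions $\theta_j$ satisfy the hypotheses of Property~\ref{prop:construction}(ii) for large $j$. By dominated convergence and~\eqref{eq:profile},
\[
\int\theta_j^re^{\eps z}\diff\tau_\infty\longrightarrow bN^{-\eps}.
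\]
Applying Property~\ref{prop:construction}(ii) for each $j$ gives $\limsup L_r^*/\Lambda^\eps\le bN^{-\eps}$.
\end{proof}

\begin{rem}[Lattice constant]
Let $r=2$ and $\nu=1/(e^\lambda-1)$. Let $y$ be the number in $(\nu,\nu+1]$ such that $-\lambda(\nu+y)$ belongs to the coset of $Z$. Then
\[
b=\lambda\Big(y+\frac{\nu(\nu+1)}y\Big),\qquad\frac bN=\frac{y^2+\nu(\nu+1)}{\lambda\nu(\nu+1)^2}\,e^{-\lambda(\nu+y)}.
\]
Indeed, for this $b$ the points of the coset in $[-b,\infty)$ are the $\lambda(j-\nu-y)$ with $j\ge0$. The weight $e^{-z}$ turns $j$ into a geometric variable of mean $\nu$ and variance $\nu(\nu+1)$, from which both formulas follow. The constant $b/N$ replaces $2e^{-2}$, and it tends to $2e^{-2}$ as $\lambda\to0$.
\end{rem}

\subsection{Shape of the indetermination coupling}

From now on $r=2$. We put $c=\Lambda/N$ and
\[
\pi^\flat=c\,(Z+b)_+=c\Big(\sum_i\log f_i(x_i)+H+b\Big)_+ .
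\]
In the non-lattice case this is the function in~\eqref{eq:intro}.

\begin{theorem}[Logarithmic form of indetermination]\label{th:shape}
Under the hypotheses of Theorem~\ref{th:main},
\[
\|\pi^+-\pi^\flat\|_2=o\big(\|\pi^+\|_2\big)\qquad\text{and}\qquad\|\pi^+-\pi^\flat\|_1\to0 .
\]
Moreover, for couplings $\pi_0\in\Omega$ with $\Lb(\pi_0,\pi_0)=O(L_2^*)$,
\begin{equation}\label{eq:cross}
\Lb(\pi^+,\pi_0)=L_2^*\Big(1+\frac1b\int\pi_0\,(Z+b)_-+o(1)\Big).
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{eq:llt} and~\eqref{eq:profile}, $\int\pi^\flat\to1$ and $\|\pi^\flat\|_2^2\sim bc$. By Theorem~\ref{th:main}, $\|\pi^+\|_2^2\sim bc$. For every $\pi_0\in\Omega$, \eqref{eq:basic} gives
\begin{equation}\label{eq:flat}
\int\pi_0\pi^\flat=bc+c\int\pi_0\,(Z+b)_-\ge bc .
\end{equation}
Taking $\pi_0=\pi^+$ and expanding the square, we find $\|\pi^+-\pi^\flat\|_2^2=o(c)$.

By~\eqref{eq:basic} and Lemma~\ref{lem:local}(a), Lebesgue measure satisfies
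\begin{equation}\label{eq:volume}
|\{Z>z\}|=O(e^{-z}/\Lambda)\qquad\text{uniformly in }z\in\R .
\end{equation}
Cauchy--Schwarz then gives $\int_{Z>-b}|\pi^+-\pi^\flat|\to0$. Since $\pi^\flat$ lives on $\{Z>-b\}$ and its mass tends to $1$, the mass of $\pi^+$ outside this set tends to $0$. This proves the $\mathbb L^1$ statement.

Finally $|\int\pi_0(\pi^+-\pi^\flat)|\le\|\pi_0\|_2\|\pi^+-\pi^\flat\|_2=o(c)$. The integral $\int\pi_0(Z+b)_-$ is bounded, by~\eqref{eq:flat} and Cauchy--Schwarz. So~\eqref{eq:cross} follows from~\eqref{eq:flat}.
\end{proof}

Formula~\eqref{eq:cross} is the counterpart of the identity $\Lb(\pi^+,\pi_0)=L_2^*$ of~\cite{BBM}. Among the couplings considered, that identity survives asymptotically exactly when the mean excursion of $Z$ below $-b$ vanishes.

\subsection{Examples}

Let all margins equal $f(x)=2x$, which violates the hypothesis in~\eqref{eq:additive} for every $d\ge2$. Here $h_i=\frac12-\log2$ and $V=d/4$, so
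\[
L_2^*\sim e^{-2}\sqrt{2\npi d}\,\Big(\frac2{\sqrt e}\Big)^d .
\]
For comparison, independence costs $(4/3)^d$, and the signed additive formula would predict $1+d/3$.

A solvable case confirms the constant. The density $\pi=(d+1)!\,(1-\sum_ix_i)_+$ has margins $(d+1)(1-x)^d$. It is the positive part of an additive function, so $\int\pi\pi_0\ge\int\pi^2$ for every $\pi_0\in\Omega$. It is therefore optimal, and $L_2^*=2(d+1)!/(d+2)$. Each $\xi_i$ is distributed as $\frac d{d+1}(1-E)$ with $E$ standard exponential, so the sequence is regular and non-lattice. We have $V\sim d$ and $e^{-H}\sim(d+1)^de^{1-d}$, and Stirling's formula returns $L_2^*\sim2e^{-2}\Lambda$.

\subsection{Statistical test based on the log-likelihood}\label{ssec:test}

The statistic $Z$ has mean zero under every coupling, and its variance under independence is $V$. The next theorem shows that its fluctuations under indetermination are of order one. Let $\mathcal G$ be a variable with density $ye^{-y}$ on $(0,\infty)$, let $q_\alpha$ be its quantile of order $1-\alpha$, and let $\gamma$ be Euler's constant.

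\begin{theorem}[Indetermination against independence]\label{th:test}
Consider a non-lattice sequence of $K$-regular families with $V\to\infty$.
\begin{itemize}
\item[(i)] Under $\pi^+$, $Z+2$ converges in law to $\mathcal G$. The test that rejects $H_0:\pi=\pi^+$ when one observation gives $Z+2\notin[0,q_\alpha]$ has asymptotic level $\alpha$. Under $\pi^\times$, it accepts $H_0$ with probability equivalent to $q_\alpha/\sqrt{2\npi V}$.
\item[(ii)] The Kullback--Leibler divergence satisfies
\[
D_{KL}(\pi^+|\pi^\times)=\tfrac12\log(2\npi V)-1-\gamma+o(1).
\]
\end{itemize}
\end{theorem}

\begin{proof}
For bounded Lipschitz $F$, \eqref{eq:llt} gives $\int F(Z+2)\pi^\flat\to\E F(\mathcal G)$, and Theorem~\ref{th:shape} lets us replace $\pi^\flat$ by $\pi^+$. The probability under $\pi^\times$ follows from Lemma~\ref{lem:local}(b), after bounding the indicator above and below by continuous functions. This proves (i).

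Write $\E^+$ for the expectation under $\pi^+$. Since $\E^+\log\pi^\times=-H$ and $c=e^{-2}\Lambda$,
\[
D_{KL}(\pi^+|\pi^\times)=\tfrac12\log(2\npi V)-2+\E^+\log(\pi^+/c).
\]
As $\E\log\mathcal G=1-\gamma$, it remains to show that $\E^+\log(\pi^+/c)\to\E\log\mathcal G$.

We have $\E^+|\pi^+-\pi^\flat|\le\|\pi^+\|_2\|\pi^+-\pi^\flat\|_2=o(c)$. So $\pi^+/c$ converges in law to $\mathcal G$ under $\pi^+$, and its mean $L_2^*/c$ is bounded. For each $\eta>0$ the variables $\log(\eta+\pi^+/c)$ are thus uniformly integrable. Letting $\eta\to0$ shows that the upper limit is at most $\E\log\mathcal G$.

For the lower limit, \eqref{eq:volume} and Cauchy--Schwarz show that $\{Z>z\}$ has probability $O(e^{-z/2})$ under $\pi^+$. So $Z_+$ is uniformly integrable. Since $\E^+Z=0=\E(\mathcal G-2)$, we obtain $\E^+|Z|\to\E|\mathcal G-2|$, and $Z$ itself is uniformly integrable. Put $F(z)=(z+2)_+ +\eta e^{-2|z|}$, so that $|\log F|$ grows at most linearly. By Jensen's inequality and~\eqref{eq:llt},
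\[
\E^+\log(\pi^+/c)\ge\E^+\log F(Z)-\log\int cF(Z)\diff x\longrightarrow\E\log F(\mathcal G-2)-\log(1+O(\eta)).
\]
Since $F(\mathcal G-2)\ge\mathcal G$, letting $\eta\to0$ concludes the proof.
\end{proof}

\begin{rem}[Bahadur slope]
For independent observations, the largest exact Bahadur slope of a test of a simple hypothesis $P$ against a simple alternative $Q$ is $2D_{KL}(Q|P)$, and the likelihood ratio test attains it~\cite{Bah,Rag}. The best slope for rejecting independence when the data follow indetermination is therefore $\log(2\npi V)-2-2\gamma+o(1)$.
\end{rem}

\section{Conclusion}

For regular margins, in any number, the minimal average likelihood is determined up to a bounded factor by the two quantities $H$ and $V$. When $V$ is large, the single constraint $\int\pi Z=0$ accounts for the whole cost of prescribing the margins, in both the lattice and the non-lattice case. The minimizer is then asymptotically the positive part of an affine function of $\sum_i\log f_i(x_i)$, which gives the law of the log-likelihood and a test.

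We do not obtain a closed formula at fixed $d$, nor a rate of convergence in Theorem~\ref{th:main}. For sequences that are neither lattice nor non-lattice, Theorem~\ref{th:order} gives the order of the minimum and the exact constant remains open.

\appendix
\section{Proof of Property~\ref{prop:construction}}\label{sec:appendix}

We prove (i) and (ii) together, in four parts:
\begin{itemize}
\item truncate the log-likelihoods (part~\ref{ssec:trunc});
\item estimate the margins of a family of weighted product laws (part~\ref{ssec:weighted});
\item find a member of this family whose margins are exact (part~\ref{ssec:fixed});
\item compute its cost (part~\ref{ssec:cost}).
\end{itemize}
In case (ii), $\theta$ is given, and we put $R=1$ and $\delta=0$. In case (i), we fix an even $C^2$ probability density $\theta_0$ with compact support and put
\[
\theta(z)=R^{-1}\theta_0(z/R),\qquad\delta=R^{-2},
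\]
where $R\ge1$ is a large constant chosen below. In that case $\tau_\infty$ is Lebesgue measure, and Lemma~\ref{lem:local} is used in situation (A) with $T=T_0$. Constants in $O(\delta)$ never depend on $R$.

\subsection{Truncation}\label{ssec:trunc}

Let $M=V^{2/5}$. Let $\zeta_i$ be the projection of $\xi_i$ onto a segment whose endpoints lie in $[-2M,-M]$ and $[M,2M]$. In the lattice case of (ii) we take the endpoints in the coset of $\xi_i$. Put $S=\sum_i\zeta_i$ and $m=\E S$. By~\eqref{eq:regular},
\begin{equation}\label{eq:trunc}
\sum_i|\E\zeta_i|\le\sum_i\E|\xi_i-\zeta_i|=O(V/M^3)=o(1),\qquad\sum_i\E(\xi_i^2-\zeta_i^2)=O(V/M^2)=o(V).
\end{equation}
Thus $m\to0$ and $\Var S\sim V$. The projection is $1$-Lipschitz and $|\cos y-\cos y'|\le|y^2-y'^2|/2$, so
\[
D_\zeta(s)\ge D(s)-s^2(V-\Var S).
\]
The lower bounds on $D$ in Lemma~\ref{lem:margins} therefore hold for $D_\zeta$, up to a constant factor. They also survive when the law of each $\zeta_i$ is multiplied by a probability density bounded below by some $a>0$. Indeed $1-|\varphi_i(s)|^2=\E[1-\cos s(\zeta_i-\zeta_i')]$, and this quantity is multiplied by at least $a^2$.

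\subsection{Weighted product laws}\label{ssec:weighted}

Let $\mathcal U$ be the set of families $u=(u_i)$, where $u_i$ is a Borel function of $\zeta_i$, such that
\[
|u_i|\le\tfrac12,\qquad\E u_i=0,\qquad\sum_i\E u_i\zeta_i=0 .
\]
Let $\E_u$ and $\Var_u$ refer to the product density $\pi^\times\prod_i(1+u_i)$, and put $W_u=\Var_uS$. We have $\E_uS=m$. By part~\ref{ssec:trunc}, Lemma~\ref{lem:local} applies to the $\zeta_i$ under this law with constants independent of $u$. Its conclusions hold along every choice of $u$, and are therefore uniform on $\mathcal U$.

For $|t|\le1/R$ put $\theta_t(z)=\theta(z)e^{tz}$. In case (i), the second derivatives of $\theta_t$ and of $R^{-1}(z-m)\theta_t$ have $\mathbb L^1$ norm $O(R^{-2})$. So in both cases Lemma~\ref{lem:local}(b) gives, uniformly in $u$ and $t$,
\begin{align}
\sqrt{2\npi W_u}\;\E_u\theta_t(S)&=\int\theta_t\diff\tau_\infty+O(\delta)+o(1),\label{eq:mass}\\
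\sqrt{2\npi W_u}\;\E_u\Big[\frac{S-m}R\,\theta_t(S)\Big]&=\int\frac zR\,\theta_t\diff\tau_\infty+O(\delta)+o(1).\label{eq:mean}
\end{align}
The integral in~\eqref{eq:mass} is at least $1$ by Jensen's inequality. The integral in~\eqref{eq:mean} is strictly increasing in $t$ and vanishes at $0$, and its values at $\pm1/R$ do not depend on $R$. For $R$ large enough in case (i), and $V$ large enough, there is therefore $t=t(u)\in(-1/R,1/R)$ with
\begin{equation}\label{eq:center}
\E_u\big[(S-m)\theta_t(S)\big]=0 .
\end{equation}
This root is unique, because $t\mapsto\E_u[(S-m)\theta(S)e^{t(S-m)}]$ is strictly increasing. In case (ii), \eqref{eq:mean} also shows that $t(u)\to0$ uniformly.

With $t=t(u)$, define a probability density and functions $G_i$ of $\zeta_i$ by
\begin{equation}\label{eq:piu}
\pi_u=\frac{\theta_t(S)}{\E_u\theta_t(S)}\;\pi^\times\prod_i(1+u_i),\qquad G_i=\frac{\E_u[\theta_t(S)\mid X_i]}{\E_u\theta_t(S)} .
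\end{equation}
The $i$-th margin of $\pi_u$ is $f_i(1+u_i)G_i$. By~\eqref{eq:center}, $S$ has mean $m$ under $\pi_u$. Hence
\begin{equation}\label{eq:orth}
\E_uG_i=1,\qquad\sum_i\E_u\big[(G_i-1)\zeta_i\big]=0 .
\end{equation}
The second identity implies $\sum_i\Var_uG_i\le\sum_i\Var_u(G_i-\beta\zeta_i)$ for every real $\beta$. By~\eqref{eq:mass}, $\sqrt V\,\E_u\theta_t(S)$ is bounded below by a positive constant independent of $R$. Lemma~\ref{lem:local}(c) now gives
\begin{equation}\label{eq:small}
\max_i\|G_i-1\|_\infty+\Big(\sum_i\Var_uG_i\Big)^{1/2}\le O(\delta)+o(1).
\end{equation}
In case (i) we now fix $R$, so large that the right side is at most $1/3$ for large $V$. In case (ii) this holds automatically.

\subsection{A fixed point}\label{ssec:fixed}

Fix a family of margins with $V$ large, and define
\[
\Psi(u)_i=(1+u_i)(1-G_i).
\]
By~\eqref{eq:small} we have $|\Psi(u)_i|\le1/2$, and~\eqref{eq:orth} gives the two linear constraints. So $\Psi$ maps $\mathcal U$ into itself.

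The set $\mathcal U$ is nonempty and convex. It is compact and metrizable for the weak topology of the direct sum of the spaces $\mathbb L^2(\text{law of }\zeta_i)$. To see that $\Psi$ is continuous, let $u^n\to u$ weakly. The laws of the $\zeta_i$ under $\E_{u^n}$ converge weakly, and so do their products. Any limit point of $t(u^n)$ solves~\eqref{eq:center}, so $t(u^n)\to t(u)$. The functions $G_i$ attached to $u^n$ then converge pointwise and boundedly, hence in $\mathbb L^2$. It follows that $\Psi(u^n)\to\Psi(u)$ weakly.

By the Schauder--Tychonoff theorem~\cite{Tyc}, a continuous map of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point. Let $u=\Psi(u)$. This equation says that $(1+u_i)G_i=1$ for every $i$, so $\pi_u\in\Omega$. Moreover
\[
\eta^2:=\sum_i\E u_i^2=\sum_i\E_u\big[(1+u_i)(1-G_i)^2\big]\le\frac32\sum_i\Var_uG_i .
\]
By~\eqref{eq:small}, $\eta\le1$ in both cases, and $\eta\to0$ in case (ii).

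\subsection{Cost of the coupling}\label{ssec:cost}

Let $u$ be this fixed point, and put $\omega_i=(1+u_i)^re^{\eps(\xi_i-\zeta_i)_+}$. Since $\pi^\times=e^{Z-H}$, formula~\eqref{eq:piu} gives
\begin{equation}\label{eq:cost}
\int\pi_u^r\le e^{-\eps H}\,\big(\E_u\theta_t(S)\big)^{-r}\,\Big(\prod_i\E\omega_i\Big)\,\widetilde\E\big[\theta_t(S)^re^{\eps S}\big],
\end{equation}
where $\widetilde\E$ refers to the product density $\pi^\times\prod_i(\omega_i/\E\omega_i)$.

Write $\omega_i=(1+u_i)^r+e_i$. Then $0\le e_i\le(3/2)^re^{\eps(\xi_i-M)}\mathbf 1_{\xi_i>M}$. By~\eqref{eq:regular}, $\sum_i\E e_i=O(Ve^{-\eps M})$, which is smaller than every power of $V$. Since $\E u_i=0$ and $|u_i|\le1/2$, we have $1\le\E\omega_i\le1+C\E u_i^2+\E e_i$. Hence
\begin{equation}\label{eq:prod}
\prod_i\E\omega_i\le\exp\big(C\eta^2+o(1)\big).
\end{equation}
The densities $\omega_i/\E\omega_i$ are bounded below by a positive constant and above by $(3/2)^r+e_i$. As $|\zeta_i|\le2M$, the moment bound in~\eqref{eq:hyploc} holds under $\widetilde\E$. By part~\ref{ssec:trunc}, Lemma~\ref{lem:local} applies under this law too.

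In case (i), Lemma~\ref{lem:local}(a) shows that the last factor of~\eqref{eq:cost} is $O(V^{-1/2})$. Together with~\eqref{eq:mass} and~\eqref{eq:prod}, this gives $\int\pi_u^r=O(V^{\eps/2}e^{-\eps H})$, which proves (i).

In case (ii) we also need the mean and the variance of $S$. For $k=1,2$,
\[
\big|\widetilde\E\zeta_i^k-\E\zeta_i^k\big|\le\big|\Cov(\omega_i,\zeta_i^k)\big|\le C\big(\E u_i^2\big)^{1/2}\big(\E\xi_i^{2k}\big)^{1/2}+2(2M)^k\,\E e_i .
\]
By Cauchy--Schwarz and~\eqref{eq:regular}, the sum over $i$ is $O(\eta\sqrt V)+o(1)=o(\sqrt V)$. With~\eqref{eq:trunc} we obtain $\sum_i|\widetilde\E\zeta_i|=o(\sqrt V)$ and $\sum_i\widetilde\E\zeta_i^2\sim V$. So under $\widetilde\E$ the sum $S$ has mean $o(\sqrt V)$ and variance equivalent to $V$. The same computation with $1+u_i$ in place of $\omega_i$ gives $W_u\sim V$. Since $t\to0$, Lemma~\ref{lem:local}(b) yields
\[
\sqrt{2\npi V}\;\E_u\theta_t(S)\to1,\qquad\sqrt{2\npi V}\;\widetilde\E\big[\theta_t(S)^re^{\eps S}\big]\to\int\theta^re^{\eps z}\diff\tau_\infty .
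\]
Substituting these limits and~\eqref{eq:prod} into~\eqref{eq:cost} proves (ii).\qed

\end{document}
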